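\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\def\bR{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A sharp threshold for removing the gradient test from accelerated proximal iterative hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of $\lambda\|x\|_0+f(x)$ over a box, where $f$ is convex with $L$-Lipschitz gradient on $\bR^n$, and either the box is bounded or $f$ is coercive. The accelerated hard thresholding method of Zhang and Zhang has step size $1/(L+\mu)$. It extrapolates on the current support, and it discards the extrapolated point if that point is infeasible or fails a gradient test. We determine for which $\mu$ the gradient test can be deleted. If $\mu\ge L$, the method without this test converges to a local minimizer for all weights $0\le\omega_k\le\omega<1$. If $0<\mu<L$, then for every constant weight close enough to $1$ there is a strongly convex $f$, in a dimension depending on $\mu/L$, on which the support changes forever. As $\mu/L\to0$, the critical weight is $(2+o(1))\sqrt{\mu/L}$. For $\mu>L$ and no constraint, Nesterov's weights may be used without any test, and the objective value approaches that of a local minimizer at the rate $O(1/k^2)$.
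\end{abstract}
\end{frontmatter}

\section{Introduction}
Sparse solutions of inverse problems and regression problems are often sought through the model
\begin{equation}\label{model}
\min_{x\in X}\ H(x):=\lambda\|x\|_0+f(x).
\end{equation}
Here $f$ is a convex data term with $L$-Lipschitz gradient, $X$ is a box, $\lambda>0$, and $\|x\|_0$ counts the nonzero entries of $x$. The proximal iterative hard thresholding (PIHT) method \cite{BD08,Lu14} alternates a gradient step of size $1/(L+\mu)$ with hard thresholding. For every $\mu>0$ its support changes finitely often, and afterwards it is a projected gradient method for a convex problem.

Extrapolation can prevent the support from settling, and two remedies are in use. Some methods keep the inertial weight below $1/2$ \cite{BCL16,PS16,WWB25}. Others allow weights near $1$, but monitor the iteration and replace the steps that fail a test \cite{BDHSZZ16,LL15,WB20}.

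The method of Zhang and Zhang \cite{ZZ17}, called Algorithm 1 there and here, is of the second kind. It extrapolates only the nonzero entries of $x^k$. The resulting point $y$ is replaced by $x^k$ if $y\notin X$ or if
\begin{equation}\label{test}
\langle y-x^k,\nabla f(y)\rangle>0 .
\end{equation}
Zhang and Zhang prove convergence to a local minimizer for every $\mu>0$ and every constant weight in $(0,1)$, without the Kurdyka--{\L}ojasiewicz (KL) property. The restriction to the support and the feasibility check need no evaluation of $f$ or $\nabla f$. In contrast, every rejection by the gradient test \eqref{test} wastes a gradient and erases the momentum.

In this paper we ask how much of their theorem survives when \eqref{test} is deleted. We assume that $f$ is convex and smooth on all of $\bR^n$, and that $X$ is bounded or $f$ is coercive. The answer changes exactly at the step size $1/(2L)$.
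\begin{itemize}
\item If $\mu\ge L$, the test is redundant: the iterates converge to a local minimizer for all weights $0\le\omega_k\le\omega<1$. If $\mu>L$ and $X=\bR^n$, Nesterov's weights are also allowed, and they give the rate $O(1/k^2)$.
\item If $\mu<L$, the test is needed. For every constant weight close to $1$ we construct a strongly convex problem on which the support cycles.
\item For $\mu<L$ we give an explicit bound on the weights that guarantees convergence. A second family of examples shows that it is asymptotically exact as $\mu/L\to0$.
\end{itemize}

Section \ref{sec:alg} states the algorithm and proves the convergence results. Section \ref{sec:ex} constructs the counterexamples. Section \ref{sec:dis} compares the results with earlier work.

\section{Algorithm and its convergence}\label{sec:alg}
\subsection{Preliminaries}
We use the following notation.
\begin{itemize}
\item $I(x):=\{i:x_i=0\}$, and $C_I:=\{x\in\bR^n:x_i=0\text{ for }i\in I\}$.
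\item $P_C$ is the projection onto a nonempty closed convex set $C$.
\item $t_+:=\max\{t,0\}$ for $t\in\bR$.
\end{itemize}

\begin{lemma}\label{lem:smooth}
Let $f:\bR^n\to\bR$ be convex with $L$-Lipschitz gradient.
\begin{enumerate}
\item \cite[Theorem 2.1.5]{Nes04} For all $x,y\in\bR^n$,
\begin{equation}\label{interp}
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
\end{equation}
\item \cite[Lemma 2.3]{BT09} If $L\le1$, $y\in\bR^n$ and $x^+=P_C(y-\nabla f(y))$, then
\begin{equation}\label{three}
2f(x^+)+\|x^+-x\|^2\le 2f(x)+\|y-x\|^2\qquad\text{for all }x\in C.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:moreau}\cite{Mor65}
Let $F:\bR^n\to\bR$ be convex and $K>0$. The function $M(y):=\min_p\{F(p)+\frac K2\|p-y\|^2\}$ is convex with $K$-Lipschitz gradient. If $g\in\partial F(p)$, then $\nabla M(p+g/K)=g$.
\end{lemma}

\subsection{Model and algorithm}
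In \eqref{model}, let $X=\{x\in\bR^n:l\le x\le u\}$ be nonempty, with infinite bounds allowed.

\medskip
\noindent\textbf{Assumption A:}
\begin{enumerate}
\item $f$ is convex on $\bR^n$, and $\nabla f$ is $L$-Lipschitz on $\bR^n$ with $L>0$;
\item $X$ is bounded or $f$ is coercive.
\end{enumerate}
In \cite{ZZ17} the first condition is imposed only on $X$. We need it on $\bR^n$ in order to use \eqref{interp}. The least squares and logistic losses satisfy it.

Deleting the gradient test from Algorithm 1 gives the following method.

\vskip 0.4cm\hrule\vskip 0.1cm\noindent\textbf{Algorithm 2}\vskip 0.1cm\hrule\vskip 0.2cm
\noindent Take $\mu>0$, weights $0\le\omega_k\le\omega\le1$, and $x^{-1}=x^0\in X$.

\noindent\textbf{for} $k=0,1,2,\ldots$
\[
y^k_i=\begin{cases}x^k_i+\omega_k(x^k_i-x^{k-1}_i),&i\notin I(x^k),\\ 0,&i\in I(x^k).\end{cases}
\]

\textbf{if} $y^k\notin X$, set $\omega_k=0$ and $y^k=x^k$.
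\begin{equation}\label{sub}
x^{k+1}\in\arg\min_{x\in X}\ \lambda\|x\|_0+\langle\nabla f(y^k),x\rangle+\frac{L+\mu}2\|x-y^k\|^2 .
\end{equation}
\noindent\textbf{end(for)}\vskip 0.2cm\hrule\vskip 0.4cm

\begin{remark}
Our $y^k$ is called $y^{k+1}$ in \cite{ZZ17}. In the display of Algorithm 1 there, the two cases defining this point are interchanged. We follow the text and proofs of that paper, which extrapolate within $C_{I(x^k)}$.
\end{remark}

Put $r:=\mu/L$, let $\theta>0$ solve $\theta(1+\theta)=r$, and define
\[
\rho:=\frac r{1+r},\qquad \kappa:=\theta+\frac{\theta}{1+\theta}=\frac{r+\theta}{1+\theta}.
\]
Then $\kappa-1$ has the sign of $r-1$, and $\kappa/r\to2$ as $r\to0$. Our condition on the weights is
\begin{equation}\label{cond}
\frac{\omega^2}{2-\omega^2}<\kappa,\qquad\text{that is,}\qquad \omega^2<\frac{2\kappa}{1+\kappa}.
\end{equation}
It holds for all $\omega<1$ when $\mu\ge L$, and for $\omega=1$ when $\mu>L$.

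\begin{definition}
The critical weight $\omega^*(r)$ is the supremum of the numbers $\omega\in[0,1)$ with the following property. For every problem \eqref{model} satisfying Assumption A, in any dimension, every sequence generated by Algorithm 2 with $\mu=rL$ and weights in $[0,\omega]$ converges.
\end{definition}

In all proofs we measure $x$ in units of $\sqrt{2\lambda/(L+\mu)}$ and divide $H$ by $2\lambda$. This preserves $r$ and gives
\[
L+\mu=1,\qquad 1/L=1+r,\qquad \lambda=1/2 .
\]
With $z^k:=y^k-\nabla f(y^k)$, the point $x^{k+1}$ then minimizes $\|x\|_0+\|x-z^k\|^2$ over $X$. In these units, let $\delta>0$ be the smallest nonzero number among $1,|l_1|,|u_1|,\ldots,|l_n|,|u_n|$.

\subsection{Convergence analysis}
We use an energy that may increase when a coordinate enters the support. We then show that the same coordinate repays this increase by the time it leaves. Define
\begin{gather*}
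v^k:=x^k-x^{k-1},\qquad e^k:=y^k-x^k,\qquad b^k:=x^{k+1}-y^k,\\
\nu^k:=z^k-x^{k+1},\qquad s^k:=z^k-y^k-\nu^{k-1},
\end{gather*}
so that
\begin{equation}\label{rel}
v^{k+1}=e^k+b^k,\qquad s^k=b^k+\nu^k-\nu^{k-1}.
\end{equation}
The energy is
\[
E_k:=\|x^k\|_0+2f(y^k)-2\langle\nabla f(y^k),e^k\rangle+\|e^k\|^2 .
\]
We have $E_0=2H(x^0)$. Since $\nabla f$ is $1$-Lipschitz, we also have $E_k\ge2H(x^k)$.

When one coordinate is fixed, we omit its index and write the iteration number as a subscript. Thus $x_k,y_k\in[l,u]$ are scalars. We have $e_k=\omega_kv_k$ if $x_k\ne0$, and $e_k=0$ otherwise. For this coordinate put
\begin{align*}
\beta_k&:=\|x_k\|_0+(x_k-z_k)^2-\|x_{k+1}\|_0-(x_{k+1}-z_k)^2\ \ge0,\\
c_k&:=s_k^2+r(s_k-b_{k-1})^2,\qquad D_k:=\beta_{k-1}-e_k^2+c_k .
\end{align*}

\begin{lemma}\label{lem:energy}
Under Assumption A, for every $k\ge1$ the difference $E_{k-1}-E_k$ is at least the sum of $D_k$ over all coordinates.
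\end{lemma}
\begin{proof}
Write $g^k=\nabla f(y^k)$, and let $B$ be the sum of $\beta_{k-1}$ over all coordinates. Expanding the squares gives
\[
E_{k-1}-B=\|x^k\|_0+2f(y^{k-1})+2\langle g^{k-1},b^{k-1}\rangle+\|b^{k-1}\|^2 .
\]
Since $y^k-y^{k-1}=b^{k-1}+e^k$, inequality \eqref{interp} gives
\[
2f(y^{k-1})\ge2f(y^k)-2\langle g^k,b^{k-1}+e^k\rangle+(1+r)\|g^{k-1}-g^k\|^2 .
\]
Therefore
\[
E_{k-1}-B\ge E_k-\|e^k\|^2+\|b^{k-1}+g^{k-1}-g^k\|^2+r\|g^{k-1}-g^k\|^2 .
\]
Finally, $\nu^{k-1}=-b^{k-1}-g^{k-1}$, so $s^k=b^{k-1}+g^{k-1}-g^k$.
\end{proof}

The scalar subproblem has three properties that we will use.
\begin{itemize}
\item[(P1)] If $x_{k+1}\ne0$, then $x_{k+1}=P_{[l,u]}(z_k)$. In that case $\nu_k>0$ forces $x_{k+1}=u$, and $\nu_k<0$ forces $x_{k+1}=l$. If also $x_k\ne0$, then
\[
\beta_k=v_{k+1}^2+2\nu_kv_{k+1},\qquad \nu_kv_{k+1}\ge0 .
\]
\item[(P2)] If $x_{k+1}\ne0$ and $0\in[l,u]$, comparison with $0$ gives $x_{k+1}^2+2x_{k+1}\nu_k\ge1$. Hence $|x_{k+1}|\ge1$ unless $x_{k+1}$ is an endpoint. For any interval $[l,u]$, a nonzero $x_{k+1}$ therefore satisfies $|x_{k+1}|\ge\delta$.
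\item[(P3)] If $x_{k+1}=0$ and $\sigma\in\{-1,1\}\cap[l,u]$, comparison with $\sigma$ gives $\sigma z_k\le1$.
\end{itemize}

The quadratic form $c(s,b):=s^2+r(s-b)^2$ satisfies
\begin{align*}
c(s,b)&=\theta(b^2-s^2)+\big((1+\theta)s-\theta b\big)^2\\
&=(1+\theta)(s^2-b^2)+\big(\theta s-(1+\theta)b\big)^2 .
\end{align*}
Also $\min_sc(s,b)=\rho b^2$ and $c(s,b)\ge c(s_+,b_+)$. Consequently,
\begin{equation}\label{cb}
c(s,b)\ge\rho b^2,\quad c(s,b)\ge\theta(b^2-s^2),\quad c(s,b)\ge(1+\theta)(s_+^2-b_+^2).
\end{equation}

A \emph{visit} of a coordinate to the support is a stretch of iterations which, after a shift of the index, has the form $x_0=0$, $x_1,\ldots,x_m\ne0$, $x_{m+1}=0$, with $m\ge1$.

\begin{lemma}\label{lem:visit}
Every visit satisfies
\[
S:=\sum_{k=1}^{m+1}D_k\ \ge\ \varepsilon:=\min\Big\{\rho\delta^2,\ \kappa-\frac{\omega^2}{2-\omega^2}\Big\}.
\]
\end{lemma}
\begin{proof}
By symmetry we may assume $a:=x_1=v_1=b_0>0$. By (P1) and $e_{m+1}=0$,
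\begin{equation}\label{S}
S=\beta_0-e_1^2+\sum_{k=2}^m(v_k^2-e_k^2)+2\sum_{k=2}^m\nu_{k-1}v_k+\beta_m+\sum_{k=1}^{m+1}c_k .
\end{equation}
All summands other than $-e_1^2$ are nonnegative.

As long as $b_0,\ldots,b_k\ge0$, relation \eqref{rel} gives $v_{k+1}\ge e_k\ge0$. If $b_0,\ldots,b_{m-1}\ge0$, it follows that $b_m=-y_m<0$. Hence there is a first index $j\in[1,m]$ with $b_j<0$, and
\begin{equation}\label{rise}
v_{k+1}\ge e_k\ge0\quad(k<j),\qquad 0<x_1\le\cdots\le x_j\le y_j\le u .
\end{equation}

\textbf{Case 1:} $x_j=u$. Then $e_j=0$. We have $e_k^2\le v_{k+1}^2$ for $k<j$ and $e_k^2\le v_k^2$ for $k>j$. Thus $\sum_{k=1}^me_k^2\le\sum_{k=2}^mv_k^2$, and $S\ge c_1\ge\rho a^2\ge\rho\delta^2$.

\textbf{Case 2:} $x_j<u$. Then $x_1,\ldots,x_j$ are interior points of $[l,u]$, so $\nu_0=\cdots=\nu_{j-1}=0$. It follows that $1\le a<u$, that $\beta_0=a^2-1$, and that $s_k=b_k$ for $1\le k<j$. Split \eqref{S} as $S=S_{\rm in}+S_{\rm out}$, where
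\begin{align*}
S_{\rm in}&:=\beta_0-e_1^2+\sum_{k=2}^m(v_k^2-e_k^2)+\sum_{k=1}^jc_k,\\
S_{\rm out}&:=2\sum_{k=2}^m\nu_{k-1}v_k+\beta_m+\sum_{k=j+1}^{m+1}c_k .
\end{align*}
It suffices to prove $S_{\rm in}\ge\theta-\omega^2/(2-\omega^2)$ and $S_{\rm out}\ge q:=\theta/(1+\theta)$.

\emph{The bound for $S_{\rm in}$.} If $j<m$, then $x_{j+1}<y_j\le u$, so $\nu_j\le0$ and $s_j\le b_j<0$. If $j=m$, then (P3) gives $s_m=z_m-y_m\le1-x_m-e_m\le-e_m$. In both cases $s_j\le0\le b_{j-1}$, and hence
\[
c_j\ge s_j^2+rb_{j-1}^2\ge s_j^2+\theta b_{j-1}^2 .
\]
For $1\le k<j$, \eqref{cb} gives $c_k\ge\theta(b_{k-1}^2-b_k^2)$. Summing, we obtain
\begin{equation}\label{in1}
\sum_{k=1}^jc_k\ge\theta a^2+s_j^2 .
\end{equation}
With $\eta:=1-\omega^2$, we also have
\begin{equation}\label{in2}
s_j^2+\sum_{k=2}^m(v_k^2-e_k^2)\ge\frac{\eta}{1+\eta}\,e_1^2 .
\end{equation}
Indeed, if $j\ge2$, the left side is at least $\eta v_2^2\ge\eta e_1^2$ by \eqref{rise}. If $j=1<m$, it is at least $b_1^2+\eta(e_1+b_1)^2$, whose minimum over $b_1$ is the right side. If $j=m=1$, it equals $s_1^2\ge e_1^2$.

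Combining \eqref{in1} and \eqref{in2} with $0\le e_1\le\omega a$ and $a\ge1$ gives
\[
S_{\rm in}\ge\Big(1+\theta-\frac{\omega^2}{2-\omega^2}\Big)a^2-1\ge\theta-\frac{\omega^2}{2-\omega^2}.
\]

\emph{The bound for $S_{\rm out}$.} Since $b_m=-y_m$, we have $c_{m+1}\ge\rho y_m^2$. Moreover,
\begin{equation}\label{harm}
\frac1q=\frac1\rho+\frac1{1+\theta},\qquad\text{so}\qquad q<\rho<1 .
\end{equation}

Suppose first that $|x_m|<1$. Since $u>1$, (P2) shows that $x_m=l\in(-1,0)$ and that $l$ is the only negative value taken during the visit. Also $v_m\le0$, so $y_m=l$. Let $k\in[2,m]$ be the first index with $x_k=l$. Then $v_k<l$ and $\nu_{k-1}\le0$, so (P2) gives
\[
2\nu_{k-1}v_k\ge2\nu_{k-1}l\ge1-l^2 .
\]
Thus $S_{\rm out}\ge1-l^2+\rho l^2\ge\rho>q$.

Now suppose that $|x_m|\ge1$, and let $\sigma$ be the sign of $x_m$. Some $i\in[j,m]$ satisfies $\sigma v_i\ge0$. For $\sigma=1$ this follows from $v_j\ge0$, and for $\sigma=-1$ it follows from $x_j>0>x_m$. Take the last such $i$. If $i=m$, then $|y_m|\ge1$ and $S_{\rm out}\ge\rho>q$.

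If $i<m$, then $\sigma x_i>\cdots>\sigma x_m\ge1$, so $x_{i+1},\ldots,x_m$ are interior points. Hence $s_k=b_k$ for $i<k<m$, and $s_m=z_m-y_m$. Since $\sigma b_i=\sigma v_{i+1}-\sigma e_i<0$, the last inequality of \eqref{cb}, applied to $(\sigma s_k,\sigma b_{k-1})$, telescopes to
\[
\sum_{k=i+1}^mc_k\ge(1+\theta)(\sigma s_m)_+^2 .
\]
Put $\zeta:=\sigma z_m$. Then $\zeta\le1$ by (P3), and $\zeta_+\le(\sigma s_m)_++|y_m|$. The Cauchy--Schwarz inequality and \eqref{harm} give
\[
(1+\theta)(\sigma s_m)_+^2+\rho y_m^2\ge q\zeta_+^2\ge q(2\zeta-1).
\]
Finally, $\beta_m=(|x_m|-1)^2+2|x_m|(1-\zeta)\ge2(1-\zeta)$. Adding these bounds yields $S_{\rm out}\ge q+2(1-q)(1-\zeta)\ge q$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption A and condition \eqref{cond} hold, and let $\{x^k\}$ be generated by Algorithm 2. Then
\begin{enumerate}
\item the total number of visits is at most $\varepsilon^{-1}\big(n+(H(x^0)-\min_XH)/\lambda\big)$, so $I(x^k)$ changes only finitely often;
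\item if $\omega<1$, then $x^k$ converges to a local minimizer of $H$ on $X$;
\item if $\mu>L$, $X=\bR^n$ and $\omega_k=(k-1)/(k+2)$ for $k\ge1$, then $x^k$ converges to a local minimizer $x^*$, and $H(x^k)-H(x^*)=O(1/k^2)$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Fix a coordinate. By (P1), $D_k\ge0$ unless $x_{k-1}=0\ne x_k$. At such an entry into the support we have $D_k\ge-1$. Indeed, either $x_k$ is an endpoint, and then feasibility of $y_k$ forces $e_k=0$, or $\beta_{k-1}=x_k^2-1\ge e_k^2-1$.

Up to any time $N$, all entries of this coordinate except possibly the last belong to completed visits. The sums in Lemma \ref{lem:visit} for different visits have disjoint index ranges. If $V$ visits have been completed by all coordinates together, Lemmas \ref{lem:energy} and \ref{lem:visit} give
\[
\varepsilon V-n\le E_0-E_N\le2\big(H(x^0)-\min_XH\big).
\]
Since $\varepsilon>0$ and $\lambda=1/2$, this is the claim.

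2. Let $I$ be the final zero set and $C=X\cap C_I$. By (P1), for large $k$,
\[
y^k=x^k+\omega_kv^k,\qquad x^{k+1}=P_C\big(y^k-\nabla f(y^k)\big).
\]
We finish by the argument of Alvarez and Attouch \cite{AA01}. Taking $x=x^k$ in \eqref{three} and summing gives $\sum_k\|v^k\|^2<\infty$. Let $\bar x$ be any minimizer of $f$ on $C$, and put $f^*=f(\bar x)$ and $h_k=\|x^k-\bar x\|^2$. Taking $x=\bar x$ in \eqref{three} gives
\[
2\big(f(x^{k+1})-f^*\big)+h_{k+1}-h_k\le\omega(h_k-h_{k-1})_++2\|v^k\|^2 .
\]
Hence $\sum_k(h_{k+1}-h_k)_+<\infty$, the sequence $h_k$ converges, and $f(x^k)\to f^*$. Thus $\{x^k\}$ has a cluster point $x^*$ that minimizes $f$ on $C$. The choice $\bar x=x^*$ shows that $x^k\to x^*$.

By (P2), $I(x^*)=I$. A point of $X$ near $x^*$ either lies in $C$ and has the support of $x^*$, or has a strictly larger support. Since $f$ is continuous, $x^*$ is a local minimizer of $H$.

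3. Here \eqref{cond} holds with $\omega=1$, and no weight is reset. Keep the notation above, and put $t_k=(k+1)/2$ and $\xi^k=x^{k-1}+t_kv^k$. As in \cite{BT09}, apply \eqref{three} with $x=(1-t_{k+1}^{-1})x^k+t_{k+1}^{-1}\bar x$. We have $y^k-x=(\xi^k-\bar x)/t_{k+1}$ and $x^{k+1}-x=(\xi^{k+1}-\bar x)/t_{k+1}$. Convexity and $t_{k+1}(t_{k+1}-1)\le t_k^2$ then show that
\begin{equation}\label{fista}
2t_k^2\big(f(x^k)-f^*\big)+\|\xi^k-\bar x\|^2
\end{equation}
is eventually nonincreasing. Thus $f(x^k)-f^*=O(1/k^2)$. By coercivity $\{x^k\}$ is bounded, and its cluster points minimize $f$ on $C$.

For uniqueness we use the argument of \cite{JR25,BFN25}. Subtracting the quantities \eqref{fista} for two cluster points $\bar x,\hat x$ shows that $\langle\xi^k,\bar x-\hat x\rangle$ converges. Since $x^k=(1-t_k^{-1})x^{k-1}+t_k^{-1}\xi^k$ and $\sum_kt_k^{-1}=\infty$, the sequence $\langle x^k,\bar x-\hat x\rangle$ converges too. Hence $\bar x=\hat x$. As in part 2, the limit has zero set $I$ and is a local minimizer.
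\end{proof}

\section{Counterexamples}\label{sec:ex}
\subsection{From scalar sequences to cycles}
We prescribe the motion of one coordinate and let the other coordinates perform its time shifts. Such symmetric cycles were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD25}. The function is then obtained by smooth convex interpolation, as in \cite{THG17}.

A \emph{profile} consists of integers $1\le m<T$ and a $T$-periodic real sequence $(z_k)_{k\in\mathbb Z}$ with
\begin{equation}\label{profile}
z_k\ge1\quad(0\le k<m),\qquad |z_k|\le1\quad(m\le k<T).
\end{equation}
Given $\omega$ and $r$, define $T$-periodic sequences by
\begin{gather*}
x_k=z_{k-1},\quad y_k=x_k+\omega(x_k-x_{k-1})\qquad(1\le k\le m),\\
x_k=y_k=0\qquad(m<k\le T),
\end{gather*}
and put $g_k=y_k-z_k$ and $p_k=z_k-rg_k$. For $j\in\mathbb Z$ let
\begin{equation}\label{G}
G_j:=\sum_{k=1}^Tg_k(p_k-p_{k-j})=\sum_{k=1}^Tg_k(z_k-z_{k-j})-\frac r2\sum_{k=1}^T(g_k-g_{k-j})^2 .
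\end{equation}

\begin{definition}
The pair $(r,\omega)$ \emph{cycles in dimension $n$} if, for all $L,\lambda>0$, there are a strongly convex $f:\bR^n\to\bR$ and a point $x^0$ with the following properties. The least Lipschitz constant of $\nabla f$ is $L$. For Algorithm 2 with $\mu=rL$, $\omega_k\equiv\omega$ and $X=\bR^n$, every subproblem has a unique solution, the support changes at every iteration, and the iterates are bounded but do not converge.
\end{definition}
Every sufficiently large box gives the same iterates.

\begin{lemma}\label{lem:cycle}
Let $0<r<\omega<1$. If some profile has $G_j>0$ for $1\le j<T$, then $(r,\omega)$ cycles in dimension $T+1$.
\end{lemma}
\begin{proof}
For fixed $m$ and $T$, the numbers $G_j$ depend continuously on $z$. We may therefore assume that the inequalities \eqref{profile} are strict. Put $\mathbf x^k=(x_{k+1},\ldots,x_{k+T})$, and define $\mathbf y^k,\mathbf z^k,\mathbf g^k$ in the same way. Hard thresholding maps $\mathbf z^k$ to the single point $\mathbf x^{k+1}$, and the extrapolation of Algorithm 2 maps $(\mathbf x^{k-1},\mathbf x^k)$ to $\mathbf y^k$.

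For a small $\alpha>0$, put
\[
K=L-\alpha,\qquad \mathbf a^k=\mathbf g^k-\alpha\mathbf y^k,\qquad \mathbf p^k=\mathbf y^k-\mathbf a^k/K .
\]
At $\alpha=0$ we have $\langle\mathbf a^k,\mathbf p^k-\mathbf p^{k-j}\rangle=G_j$, because $1/L=1+r$. For $1\le j<T$, these finitely many products remain positive when $\alpha$ is small. Hence the convex function
\[
F_0(\xi):=\max_{1\le k\le T}\langle\mathbf a^k,\xi-\mathbf p^k\rangle
\]
satisfies $F_0(\mathbf p^k)=0$ and $\mathbf a^k\in\partial F_0(\mathbf p^k)$.

The algorithm starts without momentum, so we add one variable $w$ and one affine piece to supply the first step. Put
\begin{gather*}
\hat{\mathbf a}=(1-\alpha)\mathbf x^0-\mathbf z^0,\qquad \hat{\mathbf p}=\mathbf x^0-\hat{\mathbf a}/K,\\
\gamma_1=1-\alpha(1+\omega),\qquad \gamma_2=1+\omega-\gamma_1/K .
\end{gather*}
As $\alpha\to0$ we have $\gamma_1\to1$ and $\gamma_2\to\omega-r$, so we may assume that both are positive. Define
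\[
F(\xi,w):=\max\big\{F_0(\xi),\ F_0(\hat{\mathbf p})+\langle\hat{\mathbf a},\xi-\hat{\mathbf p}\rangle+\gamma_1\Gamma(w-\gamma_2\Gamma)\big\}.
\]
The second piece is active at $(\hat{\mathbf p},\gamma_2\Gamma)$. For large $\Gamma>0$, it is negative at every $(\mathbf p^k,w)$ with $w\le0$.

Let $M$ be the function of Lemma \ref{lem:moreau}, and let $f=M+\frac\alpha2\|\cdot\|^2$. Then $f$ is strongly convex and $\nabla f$ is $L$-Lipschitz. The constant $L$ is attained, as Lemma \ref{lem:moreau} shows when applied to two different subgradients at a kink of $F$. The same lemma gives
\begin{align*}
\nabla f\big(\mathbf x^0,(1+\omega)\Gamma\big)&=(\mathbf x^0-\mathbf z^0,\Gamma),\\
\nabla f(\mathbf y^k,w)&=(\mathbf g^k,\alpha w)\qquad\text{for all $k$ and all }w\le0 .
\end{align*}

Start at $(\mathbf x^0,w_0)$ with $w_0=(1+\omega)\Gamma$, and for the moment do not threshold the last variable. The first iterate is $(\mathbf x^1,w_1)$ with $w_1=\omega\Gamma$. Define
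\[
w_{k+1}=(1-\alpha)\big((1+\omega)w_k-\omega w_{k-1}\big),\qquad k\ge1 .
\]
Then $w_2=0$ and $w_3<0$. For small $\alpha$, the characteristic roots of this recurrence satisfy $0<\lambda_2<\lambda_1<1$. Thus, for $k\ge2$,
\[
w_k=w_3\,\frac{\lambda_1^{k-2}-\lambda_2^{k-2}}{\lambda_1-\lambda_2}
\]
is bounded and nonpositive. The extrapolated value at step $k\ge1$ is $w_{k+1}/(1-\alpha)\le0$. By induction, the $k$-th iterate is $(\mathbf x^k,w_k)$.

Finally, translate the last variable by a large constant, so that thresholding never affects it. The support of $\mathbf x^k$ is a cyclic interval of length $m<T$, and it moves by one position at every step.
\end{proof}

\subsection{Cycles for every $\mu<L$}
The next profile makes the estimates of Lemma \ref{lem:visit} asymptotically exact at $r=\omega=1$. There $\theta$ equals
\[
\tau:=\frac{\sqrt5-1}2,\qquad \tau+\tau^2=1 .
\]

\begin{theorem}\label{thm:big}
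For every $r\in(0,1)$ there are $n$ and $\omega_0<1$ such that $(r,\omega)$ cycles in dimension $n$ for all $\omega\in(\omega_0,1)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cycle} and continuity in $\omega$, it suffices to find a profile with $G_j>0$ for $1\le j<T$ at $\omega=1$. Put
\[
U(k)=\frac{k+1}\tau-1+\tau^{2k+2},\qquad W(i)=\tau^2(i+1)+\tau^{2i+1}.
\]
Then $U(-1)=0$ and $U(0)=W(0)=W(1)=1$. For $k,i\ge0$,
\[
U(k)-U(k-1)=\tau^{-1}-\tau^{2k+1}\ge1,\qquad W(i+1)-W(i)=\tau^2-\tau^{2i+2}\ge0 .
\]
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\frac13]$ and $0$ on $[\frac23,1]$. For large $m$, let $T=2m+1$ and
\begin{align*}
z_k&=\chi(k/m)U(k)+\big(1-\chi(k/m)\big)W(m-k)&&(0\le k\le m),\\
z_{m+1+i}&=\tau+\tau^2i/m&&(0\le i\le m).
\end{align*}
We have $z_T=z_0=z_m=1$, so this defines a profile. Moreover,
\begin{equation}\label{tent}
z_k\ge\tau^2\min\{k,m-k\}\qquad(0\le k\le m).
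\end{equation}

Write $\Delta z_k=z_k-z_{k-1}$, and likewise for other sequences. For $1\le k\le m$, the number $-g_k=z_k-2x_k+x_{k-1}$ is a second difference. For $m<k\le T$ we have $g_k=-z_k$. Hence
\begin{equation}\label{layers}
g_k=-\tau^{2k}\ \ \big(0\le k\le \tfrac m3\big),\qquad g_{m-i}=-\tau^{2i+3}\ \ \big(-1\le i\le \tfrac m3-2\big).
\end{equation}
For $m/5\le k\le4m/5$ we have $z_k=mZ_1(k/m)+Z_2(k/m)$ up to an exponentially small error, where $Z_1,Z_2$ are fixed smooth functions. Together with the definition of $z$ for $k>m$, this gives
\begin{equation}\label{slow}
\begin{aligned}
&\Delta z_k=O(1),\quad g_k=O(m^{-1}),\quad \Delta g_k=O(m^{-2})&&(m/4\le k\le3m/4),\\
&\Delta z_k=-\Delta g_k=\tau^2/m&&(m+2\le k\le T).
\end{aligned}
\end{equation}
By periodicity we only need to consider $1\le|j|\le m$.

\textbf{Step 1: $j=1$.} We have
\[
2g_k\Delta z_k=\begin{cases}(\Delta x_k)^2-(\Delta z_k)^2-g_k^2,&1\le k\le m,\\ z_{k-1}^2-z_k^2-(\Delta z_k)^2,&m<k\le T.\end{cases}
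\]
Here $\Delta x_1=1$, $\Delta x_k=\Delta z_{k-1}$ for $2\le k\le m$, $\Delta z_m=0$, and $\Delta z_{m+1}=-\tau^2$. Summing gives
\[
2G_1=1-\sum_{k=1}^mg_k^2-\tau^4-\frac{\tau^4}m-r\sum_{k=1}^T(\Delta g_k)^2 .
\]
By \eqref{layers}, $\Delta g_k=\tau^{2k-1}$ for fixed $k\ge1$, and $\Delta g_{m-i}=-\tau^{2i+4}$ for fixed $i\ge-1$. Using \eqref{slow} for the remaining indices, we find as $m\to\infty$ that
\[
\sum_{k=1}^mg_k^2\to\tau^4+\tau^6+\cdots=\tau^3,\qquad \sum_{k=1}^T(\Delta g_k)^2\to\tau^2+\tau^4+\cdots=\tau .
\]
Since $1-\tau^3-\tau^4=\tau$, we obtain
\begin{equation}\label{G1}
2G_1\to\tau(1-r).
\end{equation}
This limit is positive for $r<1$.

By \eqref{G}, each $G_j$ is nonincreasing in $r$. It therefore suffices to treat the other values of $j$ with $r=1$, which we do in Steps 2 and 3.

\textbf{Step 2: fixed $j\notin\{0,1\}$.} For every integer $j$, summation by parts gives
\[
G_{j+1}-2G_j+G_{j-1}=\sum_{k=1}^T\Delta g_{k+j}\,\Delta p_k .
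\]
By \eqref{layers} and \eqref{slow}, the right side converges as $m\to\infty$ to the sum of two absolutely convergent series. One comes from the indices near $0$ and the other from those near $m$. In both, the increments in the second line of \eqref{slow} are replaced by zero.

In the first series, $\Delta g_k=\Delta p_k=0$ for $k\le0$. For $k\ge1$,
\[
\Delta g_k=\tau^{2k-1},\qquad \Delta p_k=\tau^{-1}-\tau^{2k+1}-\tau^{2k-1}\ge1-\tau^3>\tfrac34 .
\]
This series is therefore at least $\frac34\tau^{2j_+}$.

In the second series, $-\tau^2\le\Delta g_k\le0$ for all $k$, and $\Delta g_k=0$ for $k\ge m+2$. Also $\Delta p_k=0$ for $k\ge m+1$, $\Delta p_m=\tau^4$, and
\[
\Delta p_{m-i}=-\tau^2+\tau^{2i+2}+\tau^{2i+4}<0\qquad(i\ge1).
\]
Thus only the term $k=m$ can be negative. It is at least $-\tau^6$ for $j\le1$, and it vanishes for $j\ge2$.

Since $\frac34\tau^2>\tau^6$, every second difference has a positive limit. We have $G_0=0$, and $G_1\to0$ by \eqref{G1} with $r=1$. Hence the limits of the $G_j$ exist and form a strictly convex sequence that vanishes at $0$ and $1$. They are positive for all other $j$.

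\textbf{Step 3: large $|j|\le m$.} The constants in this step are independent of $m$ and $j$. By \eqref{layers} and \eqref{slow}, the quantities
\[
\max_k|g_k|,\qquad \max_k|\Delta z_k|,\qquad \sum_{k=1}^m|g_k|,\qquad \sum_{k=1}^T|\Delta g_k|
\]
are bounded. Consequently, $\sum_{k=1}^T(g_k-g_{k-j})^2$ and $\sum_{k=1}^mg_k(z_k-z_{k-j})$ are $O(|j|)$. Therefore
\[
G_j=\sum_{k=m+1}^Tz_k(z_{k-j}-z_k)+O(|j|),
\]
where $\tau\le z_k\le1$ in the sum. The terms with $m<k-j\le T$ are $O(|j|/m)$ each. For the other $|j|$ terms, $k-j$ runs modulo $T$ through the first or the last $|j|$ elements of $\{1,\ldots,m\}$. Each of these terms is at least $\tau z_{k-j}-1$, so \eqref{tent} gives
\[
G_j\ge\frac{\tau^3}8j^2-O(|j|).
\]
Hence there is $J$, independent of $m$, such that $G_j>0$ for $J<|j|\le m$. Steps 1 and 2 cover $1\le|j|\le J$ once $m$ is large.
\end{proof}

\subsection{Cycles for small $\mu$}
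\begin{theorem}\label{thm:small}
\begin{enumerate}
\item If $0<\omega<1$ and $0<r\le\omega^2/36$, then $(r,\omega)$ cycles in dimension $4$.
\item If $m\ge2$ and $0<c<\frac{m-1}{4m}$, then $(c\,\omega^2,\omega)$ cycles in dimension $m+2$ for all sufficiently small $\omega>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $r<\omega$, so it suffices to exhibit a profile as in Lemma \ref{lem:cycle}.

1. Take $m=2$, $T=3$ and $(z_0,z_1,z_2)=(1,1+\frac\omega6,1)$. Then
\[
(g_0,g_1,g_2)=\Big(-1,\ \frac{5\omega}6,\ \frac{\omega(1+\omega)}6\Big).
\]
The sum $\sum_kg_k(z_k-z_{k-j})$ equals $\omega^2(4-\omega)/36$ for $j=1$ and $\omega(1+g_1)/6$ for $j=2$. Both values are at least $\omega^2/12$. For either $j$,
\[
\sum_k(g_k-g_{k-j})^2\le\Big(\frac{11}6\Big)^2+\Big(\frac12\Big)^2+\Big(\frac43\Big)^2<6 .
\]
Thus $G_j>\omega^2/12-3r\ge0$.

2. Take $T=m+1$, $z_0=1$ and $z_k=1+\omega\frac{m-k}{2m}$ for $1\le k\le m$. Then
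\[
g_0=-1,\qquad g_1=\omega\,\frac{m+1}{2m},\qquad g_k=\frac\omega{2m}+O(\omega^2)\quad(2\le k\le m).
\]
With $r=c\,\omega^2$, formula \eqref{G} gives
\[
G_1=\Big(\frac{m^2-1}{4m^2}-\frac{m-1}{4m^2}-c\Big)\omega^2+O(\omega^3)=\Big(\frac{m-1}{4m}-c\Big)\omega^2+O(\omega^3).
\]
For $2\le j\le m$, the term containing $g_0$ in the first sum dominates, and $G_j=\frac{j-1}{2m}\,\omega+O(\omega^2)$. All these numbers are positive for small $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
The critical weight of Algorithm 2 has the following properties.
\begin{enumerate}
\item $\omega^*(r)=1$ if and only if $r\ge1$.
\item $\sqrt{2\kappa/(1+\kappa)}\le\omega^*(r)\le6\sqrt r$ for $0<r<1$.
\item $\omega^*(r)/\sqrt r\to2$ as $r\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $(r,\omega)$ cycles, then $\omega^*(r)\le\omega$. Part 1 thus follows from Theorems \ref{thm:conv} and \ref{thm:big}, and part 2 from Theorems \ref{thm:conv} and \ref{thm:small}(1). The lower bound in part 2 is $(2+o(1))\sqrt r$. Theorem \ref{thm:small}(2) gives $\limsup_{r\to0}\omega^*(r)/\sqrt r\le c^{-1/2}$ for every $0<c<1/4$, which proves part 3.
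\end{proof}

\section{Discussions}\label{sec:dis}
The inertial forward-backward (IFB) method \cite{BCL16} and iPALM \cite{PS16} use no test, and they apply to nonconvex $f$ and to general regularizers. For a nonconvex regularizer, their parameter conditions keep the inertial weight below $1/2$ however small the step size is. The hard thresholding method of Wu, Wei and Bian \cite{WWB25} treats convex $f$ on a box. In their notation its weight is $1/(1+h\gamma)$ with $h\gamma>1$, which is again below $1/2$.

Larger weights have been obtained by monitoring. The extrapolated PIHT (EPIHT) method \cite{BDHSZZ16} and the monotone accelerated proximal gradient (mAPG) method \cite{LL15} compare objective values. Algorithm 1 uses \eqref{test}, which is related to the gradient restart of \cite{OC15}. The fast hard thresholding methods of Wu and Bian \cite{WB20} and of Wu, Bian and Xue \cite{WBX21} allow weights tending to $1$, and \cite{WB20} obtains an accelerated rate for smooth $f$. They compare the supports of consecutive iterates and recompute the step with a smaller weight when these differ. What is new in Theorem \ref{thm:conv}(3) is that no step is tested or recomputed.

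\begin{table}[ht]\small
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Method&Weights&Monitored quantity&NCf&NCGf\\
\hline
IFB, iPALM&below $1/2$&none&0&1\\
EPIHT&$\omega<1$&objective value&2&1\\
mAPG&Nesterov&objective value&2&2\\
Algorithm 1, $\mu>0$&$\omega<1$&gradient, feasibility&0&1 or 2\\
Algorithm 2, $\mu\ge L$&$\omega<1$&feasibility&0&1\\
Algorithm 2, $\mu>L$, $X=\bR^n$&Nesterov&none&0&1\\
\hline
\end{tabular}
\caption{Weights and cost per iteration. As in \cite{ZZ17}, NCf and NCGf count evaluations of $f$ and of $\nabla f$.}\label{tab}
\end{table}

Table \ref{tab} summarizes the comparison. We add four comments.
\begin{itemize}
\item Deleting the test for all weights has a price. The step size must be reduced from nearly $1/L$ to $1/(2L)$, and by Theorem \ref{thm:main} no smaller reduction suffices.
\item The experiments in \cite{ZZ17} use $\omega=0.99$ and $\mu=10^{-6}$. For these values and any $L\ge10^{-4}$, Theorem \ref{thm:small}(1) gives a problem in four variables on which the method fails without the test.
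\item The heavy-ball cycles of \cite{LRP16,GTD25} occur for smooth strongly convex objectives. Ours are caused by thresholding, since on a fixed support the same iteration converges. Our functions are piecewise quadratic and semialgebraic, so the KL property does not exclude them. Modifying a function near the starting point, in order to reach a prescribed orbit from rest, is also used in \cite{BCLS26}.
\item The threshold belongs to the extrapolation rule of \cite{ZZ17}. The only negative summand in \eqref{S} is the momentum of a coordinate that has just entered the support. If that coordinate also skips one extrapolation, then every $D_k$ is nonnegative and every entry has $D_k\ge\rho\delta^2$. The support of this modified method settles for all $\mu>0$.
\end{itemize}

\section{Conclusions and perspectives}
Under Assumption A, the gradient test can be removed from the method of \cite{ZZ17} for every $\omega<1$ exactly when $\mu\ge L$. For small $\mu/L$ the critical weight is asymptotic to $2\sqrt{\mu/L}$. We have bounded $\omega^*(r)$ for $0<r<1$, but we have not determined its exact value there. The dimension in Theorem \ref{thm:big} depends on $r$, and our examples are not least squares problems. The threshold may therefore be lower in a fixed dimension or for quadratic $f$.

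\begin{thebibliography}{99}

\bibitem{AA01}
{\sc F.~Alvarez and H.~Attouch}, {\em An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Analysis, 9 (2001), pp.~3--11.

\bibitem{BCLS26}
{\sc C.~Bao, L.~Chen, J.~Li, and D.~Sun}, {\em On the nonoccurrence of gradient restart in Nesterov accelerated gradient method}, arXiv:2610.26546 (2026).

\bibitem{BDHSZZ16}
{\sc C.~Bao, B.~Dong, L.~Hou, Z.~Shen, X.~Zhang, and X.~Zhang}, {\em Image restoration by minimizing zero norm of wavelet frame coefficients}, Inverse Problems, 32 (2016), 115004.

\bibitem{BT09}
{\sc A.~Beck and M.~Teboulle}, {\em A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM Journal on Imaging Sciences, 2 (2009), pp.~183--202.

\bibitem{BD08}
{\sc T.~Blumensath and M.~E. Davies}, {\em Iterative thresholding for sparse approximations}, Journal of Fourier Analysis and Applications, 14 (2008), pp.~629--654.

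\bibitem{BCL16}
{\sc R.~I. Bo\c{t}, E.~R. Csetnek, and S.~C. L\'aszl\'o}, {\em An inertial forward-backward algorithm for the minimization of the sum of two nonconvex functions}, EURO Journal on Computational Optimization, 4 (2016), pp.~3--25.

\bibitem{BFN25}
{\sc R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen}, {\em The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715 (2025).

\bibitem{GTD25}
{\sc B.~Goujaud, A.~Taylor, and A.~Dieuleveut}, {\em Provable non-accelerations of the heavy-ball method}, Mathematical Programming (2025); arXiv:2307.11291.

\bibitem{JR25}
{\sc U.~Jang and E.~K. Ryu}, {\em Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513 (2025).

\bibitem{LRP16}
{\sc L.~Lessard, B.~Recht, and A.~Packard}, {\em Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM Journal on Optimization, 26 (2016), pp.~57--95.

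\bibitem{LL15}
{\sc H.~Li and Z.~Lin}, {\em Accelerated proximal gradient methods for nonconvex programming}, Advances in Neural Information Processing Systems, 28 (2015).

\bibitem{Lu14}
{\sc Z.~Lu}, {\em Iterative hard thresholding methods for $l_0$ regularized convex cone programming}, Mathematical Programming, 147 (2014), pp.~125--154.

\bibitem{Mor65}
{\sc J.-J. Moreau}, {\em Proximit\'e et dualit\'e dans un espace hilbertien}, Bulletin de la Soci\'et\'e Math\'ematique de France, 93 (1965), pp.~273--299.

\bibitem{Nes04}
{\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{OC15}
{\sc B.~O'Donoghue and E.~Cand\`es}, {\em Adaptive restart for accelerated gradient schemes}, Foundations of Computational Mathematics, 15 (2015), pp.~715--732.

\bibitem{PS16}
{\sc T.~Pock and S.~Sabach}, {\em Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems}, SIAM Journal on Imaging Sciences, 9 (2016), pp.~1756--1787.

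\bibitem{THG17}
{\sc A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur}, {\em Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Mathematical Programming, 161 (2017), pp.~307--345.

\bibitem{WB20}
{\sc F.~Wu and W.~Bian}, {\em Accelerated iterative hard thresholding algorithm for $l_0$ regularized regression problem}, Journal of Global Optimization, 76 (2020), pp.~819--840.

\bibitem{WBX21}
{\sc F.~Wu, W.~Bian, and X.~Xue}, {\em Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem}, arXiv:2104.13107 (2021).

\bibitem{WWB25}
{\sc F.~Wu, J.~Wei, and W.~Bian}, {\em Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems}, arXiv:2501.08719 (2025).

\bibitem{ZZ17}
{\sc Xue Zhang and Xiaoqun Zhang}, {\em An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization}, arXiv:1709.01668 (2017).

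\end{thebibliography}
\end{document}
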